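# A SHORT CONVEXITY PROOF OF CONVERGENCE FOR THE CVaR MODEL OF STOCHASTIC AFFINE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

*Abstract.* Ma and Huang studied a conditional value-at-risk model for stochastic affine variational inequalities. For square-integrable data, they showed that accumulation points of optimal solutions and of stationary points of its smoothed Monte Carlo approximations are almost surely optimal and stationary, respectively. We give a short proof of both results, and of their theorem on convexity and bounded level sets for strongly monotone data. The proof rests on one observation: after a quadratic term is added, every smoothed integrand is a maximum of convex quadratics. It uses no gradient estimate, set-valued expectation or limit theorem for subdifferentials. When the feasible set is bounded, first moments of the data suffice.

*Mathematics subject classification:* 90C33, 90C15.

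*Keywords and phrases:* Stochastic variational inequality, conditional value-at-risk, regularized gap function, weak convexity, sample average approximation.

## 1. Introduction

Let $S\subset\mathbb R^n$ be nonempty, closed and convex, let $(\Omega,\mathscr F,P)$ be a probability space, and let

$$f(x,\omega)=M(\omega)x+Q(\omega),$$

where $M:\Omega\to\mathbb R^{n\times n}$ and $Q:\Omega\to\mathbb R^n$ are measurable. The stochastic affine variational inequality problem asks for $x^*\in S$ such that, for almost every $\omega$,

$$(x-x^*)^Tf(x^*,\omega)\geqslant0,\qquad\forall x\in S.$$

Usually no single point works for almost all $\omega$, so one minimizes a measure of the violation instead. For $a>0$, such a measure is Fukushima's regularized gap function [9],

$$g_a(x,\omega)=\max_{y\in S}h(x,y,\omega),\qquad h(x,y,\omega)=(x-y)^Tf(x,\omega)-\frac a2\|x-y\|^2.\tag{1}$$

In 2005, Chen and Fukushima [4] proposed minimizing an expected residual for stochastic linear complementarity problems. In 2009, Luo and Lin [11] did so for variational inequalities, with $g_a$ as the residual. Chen and Lin [5] then minimized the conditional value-at-risk (CVaR) of the D-gap function. In 2013, Ma and Huang [12] considered the CVaR of $g_a$ at a level $\alpha\in(0,1)$. Write

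$$c=(1-\alpha)^{-1}>1,\qquad z=(x,u),\qquad Z=S\times\mathbb R,\qquad [t]_+=\max\{t,0\}.$$

In the form given by Rockafellar and Uryasev [16], their model is

$$\min_{z\in Z}\ \Theta(z)=\mathbb E\,\vartheta(z,\omega),\qquad \vartheta(z,\omega)=u+c\,[g_a(x,\omega)-u]_+.\tag{2}$$

Theorem 1 of [12] gives convexity and bounded level sets for (2) under strong monotonicity and for small $a$. Theorems 2 and 3 of [12] assume no monotonicity. For square-integrable $M$ and $Q$, they show that smoothing and sampling preserve optimality and stationarity in the limit. The proof for optimal solutions estimates $\nabla_xg_a$ through the projection onto $S$. The proof for stationary points uses a further gradient estimate, a convergence theorem of Xu and Zhang [20], gradient consistency of the smoothing, and an interchange of expectation with the Clarke gradient.

There is also a general theory for such limits. It includes epi-consistency [10], Attouch's theorem on subdifferentials of convex functions [2], smoothing methods for residual minimization [6], and laws of large numbers for set-valued mappings [17] and in the Lipschitz pseudometric [19]. Some structure is needed, since for general Lipschitz integrands a limit of sample stationary points can fail to be stationary [18]. The work closest in spirit to ours is that of Davis and Drusvyatskiy [8]. They treat weakly convex losses, that is, losses made convex by adding a quadratic, and CVaR is among their examples. Under a deterministic modulus of weak convexity and a Lipschitz condition, they obtain rates for unsmoothed sample averages by comparing Moreau envelopes.

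We prove all three theorems of [12], with the same numbering, without this theory. The Hessian computation behind Theorem 1 turns out to give the other two theorems as well. It shows that a stationary point of an approximation problem is a *global* minimizer of the same objective plus a quadratic centred at that point. Only function values then need to pass to the limit, and the same convexity reduces this to the scalar strong law of large numbers. The individual devices are classical and are credited in Remarks 1 and 2. Our contribution is the short argument that they yield for this model.

Section 2 treats convexity and level sets. Section 3 proves the two convergence theorems. Section 4 applies them to a migration model whose data have infinite variance.

## 2. Convexity and level sets of the objective function

We use the Euclidean norm and the associated operator norm. The following facts are read off from (1).

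**LEMMA 1.** *The function $g_a$ is finite and measurable in $\omega$. It is nonnegative for $x\in S$, and*

$$g_a(x,\omega)\leqslant\frac1{2a}\|f(x,\omega)\|^2,\qquad\forall x\in\mathbb R^n.\tag{3}$$

*For each $y$, the function $h(\cdot,y,\omega)$ is quadratic with Hessian*

$$H(\omega)=M(\omega)+M(\omega)^T-aI.$$

*Proof.* Maximizing over all $y\in\mathbb R^n$ gives (3), and taking $y=x$ gives nonnegativity on $S$. The maximum in (1) equals the supremum over a countable dense subset of $S$, so it is measurable. The terms of $h$ of degree two in $x$ are $x^TM(\omega)x-\frac a2\|x\|^2$. □

In particular, $\Theta$ is well defined with values in $(-\infty,+\infty]$. The next theorem needs no moment assumption.

**THEOREM 1.** *Let $\Omega_0$ be a null set and put $\lambda_0=\inf_{\omega\notin\Omega_0}\lambda_{\min}(M(\omega)+M(\omega)^T)$.*

*(i) If $0<a\leqslant\lambda_0$, then $g_a(\cdot,\omega)$ is convex for almost every $\omega$, and (2) is a convex program.*

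*(ii) If $0<a<\lambda_0$, then $g_a(\cdot,\omega)$ is strongly convex for almost every $\omega$, and $\{z\in Z:\Theta(z)\leqslant\tau\}$ is bounded for every $\tau\in\mathbb R$.*

*Proof.* Let $\omega\notin\Omega_0$. Since $H(\omega)\succeq(\lambda_0-a)I$, the function $g_a(x,\omega)-\frac12(\lambda_0-a)\|x\|^2$ is a maximum of convex quadratics. This proves both assertions about $g_a$. As $[\cdot]_+$ is convex and nondecreasing, $\vartheta(\cdot,\omega)$ and $\Theta$ are convex too.

In case (ii), strong convexity gives $g_a(x,\omega)\to\infty$ as $\|x\|\to\infty$. The number $c[t]_+$ is at least each of $t$, $0$ and $ct$. Since $g_a\geqslant0$ on $S$, it follows that

$$\vartheta(z,\omega)\geqslant\max\{g_a(x,\omega),\ u,\ (1-c)u\}\geqslant0,\qquad\forall z\in Z.$$

Thus, if $z^k\in Z$ and $\|z^k\|\to\infty$, then $\vartheta(z^k,\omega)\to\infty$ for almost every $\omega$. Fatou's lemma gives $\Theta(z^k)\to\infty$, so the level sets are bounded. □

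**REMARK 1.** The convexity argument is that of [12]; see also [1, 9]. Only the treatment of level sets has been shortened. Ma and Huang also assume $\inf_{\omega\notin\Omega_0}\lambda_{\min}(M(\omega)^TM(\omega))>0$, which is not needed. Their proof opens by inferring $\lambda_0>0$ from this assumption. That inference fails for $M=-I$, but their statement is unaffected, because both of its parts assume $0<a\leqslant\lambda_0$.

## 3. Convergence of optimal solutions and stationary points

For $\mu>0$, the Chen–Mangasarian smoothing [3] used in [12] is

$$[t]_\mu=\begin{cases}t,&t>\mu,\\ (t+\mu)^2/(4\mu),&|t|\leqslant\mu,\\ 0,&t<-\mu.\end{cases}$$

Put $[t]_0=[t]_+$ and $\vartheta_\mu(z,\omega)=u+c\,[g_a(x,\omega)-u]_\mu$, so that $\vartheta_0=\vartheta$. Let $\omega_1,\omega_2,\dots$ be independent samples with law $P$, and let $N_k\uparrow\infty$ and $0<\mu_k\downarrow0$. The approximation problems are

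$$\min_{z\in Z}\ \Theta_k(z)=\frac1{N_k}\sum_{i=1}^{N_k}\vartheta_{\mu_k}(z,\omega_i).\tag{4}$$

Ma and Huang assume

$$\mathbb E\|M(\omega)\|^2<\infty,\qquad\mathbb E\|Q(\omega)\|^2<\infty.\tag{5}$$

We need only

$$\mathbb E\|M(\omega)\|<\infty,\qquad \mathbb E\big([g_a(x,\omega)]_+\big)<\infty\quad\forall x\in\mathbb R^n,\tag{6}$$

which follows from (5) by (3). Throughout this section $a>0$ is arbitrary, and no monotonicity is assumed. The key observation is the following.

**LEMMA 2.** *Let $\rho(\omega)=c\,(\|M(\omega)\|+a/2)$. For all $\omega$ and all $\mu\geqslant0$, the function $z\mapsto\vartheta_\mu(z,\omega)+\rho(\omega)\|x\|^2$ is convex on $\mathbb R^{n+1}$, and $0\leqslant\vartheta_\mu-\vartheta\leqslant c\mu/4$.*

*Proof.* We have

$$[t]_\mu=\max_{0\leqslant s\leqslant1}\{st+\mu s(1-s)\}.\tag{7}$$

This is clear for $\mu=0$. For $\mu>0$, the maximizer is the point of $[0,1]$ nearest to $(t+\mu)/(2\mu)$, and substituting it gives (7). The bound on $\vartheta_\mu-\vartheta$ follows from $0\leqslant s(1-s)\leqslant1/4$.

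Since $s\geqslant0$, formulas (1) and (7) combine to give

$$\vartheta_\mu(z,\omega)+\rho(\omega)\|x\|^2=\max_{y\in S,\ 0\leqslant s\leqslant1}\Big\{u+cs\big(h(x,y,\omega)-u\big)+c\mu s(1-s)+\rho(\omega)\|x\|^2\Big\}.$$

Each function in braces is a linear function of $u$ plus a quadratic in $x$ with Hessian $csH(\omega)+2\rho(\omega)I$. This matrix is positive semidefinite, because $c\|H(\omega)\|\leqslant2\rho(\omega)$. A maximum of convex functions is convex. □

We next prove a classical fact on convex functions. Recall that a finite convex function on $\mathbb R^d$ is locally Lipschitz [15, Theorem 10.4].

**LEMMA 3.** *Let $F_k,F:\mathbb R^d\to\mathbb R$ be convex, with $F_k(q)\to F(q)$ for every $q\in\mathbb Q^d$. Then $F_k(z^k)\to F(z)$ whenever $z^k\to z$.*

*Proof.* Take a box with vertex set $V\subset\mathbb Q^d$ and with $z$ in its interior. For large $k$, convexity gives $F_k(z^k)\leqslant\max_VF_k$. Letting $k\to\infty$ and then shrinking the box to $z$, we obtain $\limsup_k F_k(z^k)\leqslant F(z)$.

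This bound holds for every convergent sequence, in particular for $2q-z^k$ with $q\in\mathbb Q^d$. Since $F_k(z^k)\geqslant2F_k(q)-F_k(2q-z^k)$, we get

$$\liminf_k F_k(z^k)\geqslant2F(q)-F(2q-z).$$

Now let $q\to z$. □

Assume (6), and put

$$r_k=\frac1{N_k}\sum_{i=1}^{N_k}\rho(\omega_i),\qquad r=\mathbb E\rho(\omega),$$

$$F_k(z)=\Theta_k(z)+r_k\|x\|^2,\qquad F(z)=\Theta(z)+r\|x\|^2.$$

The functions $F_k$ and $F$ are finite on $\mathbb R^{n+1}$ by (6), and convex by Lemma 2. Apply the strong law of large numbers to the countably many integrable variables $\rho$ and $\vartheta(q,\cdot)$, $q\in\mathbb Q^{n+1}$. The smoothing error is at most $c\mu_k/4$. Hence, on a single event of probability one, $r_k\to r$ and $F_k(q)\to F(q)$ for every rational $q$. On this event Lemma 3 gives

$$r_k\to r,\qquad\text{and}\qquad\Theta_k(z^k)\to\Theta(z)\ \text{ whenever }z^k\to z.\tag{8}$$

The same holds along any subsequence of indices, since the hypotheses of Lemma 3 pass to subsequences. We work on this event from now on.

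**THEOREM 2.** *Assume (5), or more generally (6). With probability one, if $z^k$ is an optimal solution of (4) for each $k$, then every accumulation point of $\{z^k\}$ is an optimal solution of (2).*

*Proof.* Let $z^k\to z^*$ along a subsequence. Then $z^*\in Z$, since $Z$ is closed. For each $z\in Z$ we have $\Theta_k(z^k)\leqslant\Theta_k(z)$, so (8) gives $\Theta(z^*)\leqslant\Theta(z)$. □

We turn to stationary points, defined as in [12]. The function $\Theta_k$ is continuously differentiable, because $[\cdot]_{\mu_k}$ and $g_a(\cdot,\omega)$ are (see [9] for the latter). The function $\Theta=F-r\|x\|^2$ is locally Lipschitz.

**DEFINITION 1.** For $z\in Z$, let $\mathcal N_Z(z)=\{v:v^T(z'-z)\leqslant0\ \ \forall z'\in Z\}$. For a locally Lipschitz function $G$, the Clarke gradient $\partial G(z)$ is the convex hull of all limits of $\nabla G(w^j)$, where $w^j\to z$ through points of differentiability.

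(i) A point $z^k\in Z$ is *stationary for* (4) if $0\in\nabla\Theta_k(z^k)+\mathcal N_Z(z^k)$.

(ii) A point $z^*\in Z$ is *stationary for* (2) if $0\in\partial\Theta(z^*)+\mathcal N_Z(z^*)$.

The only fact we need about Clarke gradients is Fermat's rule: if a locally Lipschitz function $G$ attains its minimum over the closed convex set $Z$ at $z^*$, then $0\in\partial G(z^*)+\mathcal N_Z(z^*)$ [7, Corollary to Proposition 2.4.3].

**THEOREM 3.** *Assume (5), or more generally (6). With probability one, if $z^k$ is stationary for (4) for each $k$, then every accumulation point of $\{z^k\}$ is stationary for (2).*

*Proof.* Write $z^k=(x^k,u^k)$. The function $\Theta_k(z)+r_k\|x-x^k\|^2$ differs from $F_k$ by an affine function, so it is convex. Its gradient at $z^k$ is $\nabla\Theta_k(z^k)$. Convexity and stationarity therefore give

$$\Theta_k(z)+r_k\|x-x^k\|^2\geqslant\Theta_k(z^k)+\nabla\Theta_k(z^k)^T(z-z^k)\geqslant\Theta_k(z^k),\qquad\forall z\in Z.$$

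Let $z^k\to z^*=(x^*,u^*)\in Z$ along a subsequence. By (8),

$$G(z):=\Theta(z)+r\|x-x^*\|^2\geqslant\Theta(z^*)=G(z^*),\qquad\forall z\in Z.$$

Fermat's rule gives $0\in\partial G(z^*)+\mathcal N_Z(z^*)$. The gradient of $r\|x-x^*\|^2$ tends to zero as $z\to z^*$, so $\partial G(z^*)=\partial\Theta(z^*)$ by Definition 1. □

**REMARK 2.** Under (5), Theorems 2 and 3 are those of [12], where the qualification "with probability one" is implicit in the use of the strong law. Both now follow from the single limit (8), and $\nabla_xg_a$ is never computed or estimated.

The devices used above have the following sources. Formula (7) is an instance of smoothing by a concave term in the dual variable, as in Nesterov [13]. Lemma 3 is a form of [15, Theorem 10.8], and its use with a law of large numbers is familiar in statistics [14]. Passing to the limit in a subgradient inequality is the elementary step behind [15, Theorem 24.5] and one inclusion in Attouch's theorem [2]. For weak convexity in sample average approximation, see [8].

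## 4. An application

Suppose that $S$ is bounded, say $\|y\|\leqslant R$ for $y\in S$. Then (1) gives

$$g_a(x,\omega)\leqslant(\|x\|+R)\big(\|M(\omega)\|\,\|x\|+\|Q(\omega)\|\big).$$

Hence (6) holds, and Theorems 2 and 3 apply, as soon as $M$ and $Q$ are integrable. This covers the migration equilibrium model of [12, Section 4] with affine utilities. There the total population of each class is fixed, so $S$ is a product of simplices.

**EXAMPLE 1.** Consider the model with two classes and two locations given by

$$S=\{x\in\mathbb R^4:\ x\geqslant0,\ x_1+x_3=2,\ x_2+x_4=8\},$$

$$M(\omega)=\begin{pmatrix}1&0&0&0\\0.5&1+\eta(\omega)&0&0\\0&0&1&0\\0&0&0&1\end{pmatrix},\qquad Q=-\begin{pmatrix}5\\20\\15\\10\end{pmatrix}.$$

In [12, Example 2], the congestion term $\eta$ is lognormal. Suppose instead that $P(\eta>t)=t^{-3/2}$ for $t\geqslant1$. Then $\mathbb E\eta=3$ and $\mathbb E\eta^2=\infty$, so (5) fails and the convergence theorems of [12] do not apply. Condition (6) holds, however, so Theorems 2 and 3 above apply for every $a>0$ and $\alpha\in(0,1)$. Moreover, $\eta\geqslant0$ gives $M+M^T\succeq\frac32I$. By Theorem 1, problem (2) is convex with bounded level sets for $0<a<3/2$.
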